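# The Sharp Signal Boundary and Oracle Reweighting for Covariance Change Point Localization in High-Dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a single change, at time $k_0$, in the covariance matrix of $n$ independent $p$-dimensional vectors with a common mean. The coordinates may be arbitrarily dependent, and we assume only a known bound $K^4$ on their fourth central moments. Let $\Delta_{(s)}$ be the $s$th largest absolute entry of the change, and let $n_0=k_0(n-k_0)/n$. Suppose that $\log p=o(n)$ and that, for one unknown $s$,
$$n_0\Delta_{(s)}^2\ge K^4\{(2+\varepsilon)\log(p^2/s)+C_\varepsilon\log\log n\}.$$
We construct a consistent estimator with error $O_P(K^4/\Delta_{(s)}^2)$. When $\log p=o(n_0)$, the constant 2 is minimax sharp: consistency can fail even if $n_0\Delta_{(s)}^2\ge(2-\varepsilon)K^4\log(p^2/s)$ for all $s\le c_\varepsilon p^2$ at once. We also prove a finite-sample oracle inequality for a second estimator, whose weights solve convex programs. Its error is governed by the best sign-consistent weighting of the entries that exceed a large multiple of $K^2\{\log(p\log n)/n_0\}^{1/2}$. No sparsity is required.

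**Key words and phrases:** Covariance change point; Fourth moments; Oracle inequality; Phase transition; Reweighting.

## 1. Introduction

Change point analysis goes back to Page (1954). For high-dimensional means, established tools include sparse projection (Wang and Samworth, 2018) and minimax tests (Liu et al., 2021). Aston and Kirch (2018) showed how the best projection depends on the covariance of the noise.

For a covariance change $\Delta=\Sigma_1-\Sigma_2$, existing localization rates rely on additional structure.

- Wang et al. (2021) obtain the rate $\|\Delta\|_{\rm op}^{-2}$ up to a logarithm, and Luo et al. (2026) remove the logarithm. Both assume sub-Gaussian vectors and segments longer than $p$.
- Kaul et al. (2023) assume sub-Gaussian vectors with sparse precision matrices. Their rate is the inverse square of a Frobenius-type jump that has been divided by $\sqrt p$.
- Liu and Liu (2026) threshold coordinatewise U-statistics and project on the estimated jump, under sub-exponential conditions on the kernel.

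Cui et al. (2025) prove consistency under a Frobenius norm condition, and Moen (2024) gives minimax testing rates in sparse operator norms. Several of these papers also allow multiple changes or serial dependence, which we do not treat.

The closest work uses an entrywise model. Dette et al. (2022) prove consistency after screening the entries, assuming bounded spectra and a lower bound on every nonzero entry of $\Delta$. Xu, Shu, Chen and Yang (to appear), henceforth XSCY, reweight the screened entries and place no restriction on the dependence between coordinates. Their main theorem gives $\hat k_0/k_0\to1$ in probability under three conditions: the coordinates are sub-Gaussian, $k_0$ is proportional to $n$, and every nonzero entry of $\Delta$ is at least of order $\log(np)/\sqrt n$. It gives no localization rate and does not distinguish between admissible weights. XSCY list optimal estimators and weaker tail assumptions as open problems.

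We address both problems, using only bounded fourth moments and no trimming constants.

First, we find the signal boundary with its exact constant (Theorems 2 and 3). Provided $\log p=o(n_0)$ and $\log(p^2/s)/\log\log n\to\infty$, it is
$$n_0\Delta_{(s)}^2=2K^4\log(p^2/s).$$
Exceeding it at one $s$ suffices. Lying just below it at all such $s$ does not suffice, in the minimax sense.

Second, we prove an oracle inequality over weight matrices (Theorem 1). Under the assumptions of XSCY, the error is controlled by the best signal-to-noise ratio among all the weight vectors that their theorem permits. For Gaussian data whose covariance eigenvalues are bounded above and away from zero, this gives the optimal rate $\|\Delta\|_F^{-2}$, and exact recovery when $\|\Delta\|_F\to\infty$.

Several ingredients come from earlier work. Kanrar et al. (2025) train a classifier on the ends of the sample, and Liu et al. (2021) compare dyadic end segments. Our loss is the Matsushita loss (Nock and Nielsen, 2008). The robust scores follow Catoni (2012), and the inequality behind the constant 2 is due to Delyon (2009). The screening rule is a step-up rule in the spirit of Benjamini and Hochberg (1995). For very sparse changes our boundary is $4K^4\log p$, and $4\log p$ is familiar from the two-sample test of Cai et al. (2013).

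Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs follow in the Supplementary Materials.

**Notations.** Write $\langle A,B\rangle=\sum_{a,b}A_{ab}B_{ab}$ and $\|A\|_1=\sum_{a,b}|A_{ab}|$. Let $\pi$ be a probability distribution on the $p^2$ positions, let $q\ge2$, and put $q'=q/(q-1)$. Define
$$|B|_q=\Big(\sum\pi_{ab}|B_{ab}|^q\Big)^{1/q},\qquad |A|_q^*=\Big(\sum\pi_{ab}|A_{ab}/\pi_{ab}|^{q'}\Big)^{1/q'}.$$
The sums run over the support of $\pi$, and weight matrices $A$ vanish off that support. Hölder's inequality gives $|\langle A,B\rangle|\le|A|_q^*|B|_q$ and $\|A\|_1\le|A|_q^*$. For uniform $\pi$ we also have $|A|_q^*\le p^{2/q}\|A\|_1$.

## 2. Methodology

We observe independent vectors $X_1,\dots,X_n\in\mathbb R^p$, where $n\ge8$. The vector $X_i-\mu$ is distributed as $Z_1$ for $i\le k_0$ and as $Z_2$ for $i>k_0$, with $\mathbb EZ_\nu=0$ and $\mathrm{Var}(Z_\nu)=\Sigma_\nu$. The mean $\mu$, both distributions and $k_0$ are unknown. Put
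$$m=\min(k_0,n-k_0),\qquad n_0=k_0(n-k_0)/n\in[m/2,m].$$
Let $\Delta_{(1)}\ge\dots\ge\Delta_{(p^2)}$ be the ordered absolute entries of $\Delta=\Sigma_1-\Sigma_2$.

The procedures use the constant $K$ of Assumption 1 below. We divide the data by $K$, and so describe them for $K=1$.

### 2.1 Change point detection

Fix $\pi$ and $\alpha\in(0,1)$, and let
$$q_0=\lceil\log(4/\alpha)+2\log\log_2n\rceil .$$
A *scale* is a power of two $\ell$ with $4q_0\le\ell\le n/4$. For each scale, Section 2.2 uses the first $2\ell$ and the last $\ell$ observations to build a score $\hat f_\ell$ and a risk bound $\hat\rho_\ell$. Define the reweighted CUSUM statistic and its smallest maximizer by
$$S_\ell(k)=\sum_{i=2\ell+1}^k\operatorname{arsinh}\hat f_\ell(X_i),\qquad \hat k_\ell=\operatorname*{arg\,max}_{2\ell\le k\le n-2\ell}S_\ell(k).$$
Let $\hat\ell$ be the smallest scale such that
$$\hat\rho_\ell\le1\quad\text{and}\quad\min(\hat k_\ell,n-\hat k_\ell)\le5\ell. \tag{2.1}$$
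The first estimator is $\hat k=\hat k_{\hat\ell}$. If no scale qualifies, set $\hat k=\lfloor n/2\rfloor$.

### 2.2 Data-adaptive weight selection

Fix a scale $\ell$ and an integer $q\in[q_0,\ell/4]$, and put $\lambda=\sqrt{q/\ell}$. From the first $\ell$ observations form $4q$ disjoint blocks of size $\lfloor\ell/(4q)\rfloor$. Let $\hat\mu$ be the coordinatewise median of the block means. Let $Y(x)$ be the matrix with entries $(x_a-\hat\mu_a)(x_b-\hat\mu_b)$, each clipped to $[-1/\lambda,1/\lambda]$.

A score is a function
$$f(x)=\langle A,Y(x)\rangle+\beta,$$
and we write $\|f\|=|A|_q^*+|\beta|$ for the norm of its coefficients. The loss
$$\phi(u)=\sqrt{1+u^2}-u=e^{-\operatorname{arsinh}u}$$
is convex and 2-Lipschitz. With $C_0=2000$, minimize
$$\max\Big\{\frac1\ell\sum_{i=\ell+1}^{2\ell}\phi(f(X_i)),\ \frac1\ell\sum_{i=n-\ell+1}^{n}\phi(-f(X_i))\Big\}+C_0\lambda(\|f\|+\lambda) \tag{2.2}$$
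over $\|f\|\le1/\lambda$ and over $q$. Let $\hat f_\ell$ be a minimizer and $\hat\rho_\ell$ the minimum. Altogether $\hat k$ requires at most $n$ convex programs, each in at most $p^2+1$ variables.

### 2.3 Threshold selection

To reach the sharp boundary, we learn $\pi$ by screening. Fix $\varepsilon\in(0,1)$, and put $\gamma=\varepsilon/36$ and $M=\lceil1/\gamma\rceil$. Split the observations into three folds. Fold 0 has the indices $i\equiv0\pmod M$, fold 1 has the indices $i\equiv1\pmod M$, and fold 2 has the rest. Relabel fold 2, in order, as $X_1',\dots,X_N'$.

Let $\tilde\mu$ be the coordinatewise median of the means of consecutive blocks of size $\lceil400/\gamma^2\rceil$ in fold 1. Put $Y'_{i,ab}=(X'_{ia}-\tilde\mu_a)(X'_{ib}-\tilde\mu_b)$.

For $1\le k<N$, let $g(k)=\log\{k/(N-k)\}$, and define the CUSUM contrast
$$c_i(k)=\sqrt{\frac{N-k}{Nk}}\quad(i\le k),\qquad c_i(k)=-\sqrt{\frac{k}{N(N-k)}}\quad(i>k).$$
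Form a grid $\mathcal K$ by taking one $k$ from each nonempty set $\{k:j\gamma\le g(k)<(j+1)\gamma\}$, $j\in\mathbb Z$. For $k\in\mathcal K$, a sign $\varsigma=\pm1$ and an integer $x$ with $2\gamma^{-1}\log\log n\le x\le n$, let
$$U_{ab}=\sum_{i=1}^N\psi\big(\varsigma\sqrt x\,c_i(k)Y'_{i,ab}\big),\qquad\psi(u)=\log(1+u+u^2/3).$$

The procedure is as follows.

1. For each triple $(k,\varsigma,x)$, select $\mathcal S(k,\varsigma,x)=\{(a,b):U_{ab}\ge(5/6-\gamma)x\}$.
2. Accept the triple if $|\mathcal S(k,\varsigma,x)|\ge p^2e^{-(1/2-4\gamma)x}$.
3. Let $\hat{\mathcal S}$ be the set selected by an accepted triple with the largest $x$. If no triple is accepted, let $\hat{\mathcal S}$ contain all positions.
4. Apply Section 2.1 to fold 0, with $\pi$ uniform on $\hat{\mathcal S}$ and $\alpha=1/\log n$. The second estimator $\tilde k$ is $M$ times the result.

## 3. Asymptotic Properties

**Assumption 1.** *For a known $K>0$, we have $\mathbb EZ_{\nu,a}^4\le K^4$ for $\nu=1,2$ and $a=1,\dots,p$.*

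This assumption is in force throughout. The sub-Gaussian condition of XSCY implies such a bound. For a weight matrix $A$, let
$$V(A)=\langle A,\Delta\rangle^2+2\mathrm{Var}(Z_1^\top AZ_1)+2\mathrm{Var}(Z_2^\top AZ_2),\qquad R^2(A)=\frac{\langle A,\Delta\rangle^2}{V(A)}.$$
The quantity $V(A)/4$ is the variance of $Z^\top AZ$ under an equal mixture of the two regimes. Hence $V(A)\le4K^4\|A\|_1^2$, and $R^2(A)$ is the squared correlation between $Z^\top AZ$ and the regime label. With $C_1=40C_0$ and $0/0=0$, define
$$J=\sup_{q\in\mathbb N,\ q\ge q_0}\ \sup_A\ \frac{\big(\langle A,\Delta\rangle-C_1K^2\sqrt{q/m}\,|A|_q^*\big)_+^2}{V(A)}\in[0,1]. \tag{3.1}$$
For a score $f$, regarded as fixed, put
$$\mathcal R(f)=\max\{\mathbb E\phi(f(\mu+Z_1)),\ \mathbb E\phi(-f(\mu+Z_2))\}.$$

**Proposition 1.** *Let $\ell$ be a scale with $2\ell\le m$. There is an event $\mathcal E_\ell$, determined by the first $2\ell$ and the last $\ell$ observations, such that $\mathbb P(\mathcal E_\ell^c)\le5e^{-q_0}\log_2\ell$ and the following hold on $\mathcal E_\ell$.*

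*(a) $\mathcal R(\hat f_\ell)\le\hat\rho_\ell-q_0/\ell$.*

*(b) If $\ell>m/8$ and $J>0$, then $\hat\rho_\ell\le\sqrt{1-J}$.*

**Theorem 1 (oracle inequality).** *For every $p$, $k_0$, fixed $\pi$ and integer $h\ge1$,*
$$\mathbb P\{|\hat k-k_0|\ge h\}\le\alpha+4(1-J)^{h/2}.$$

When the two variances are equal, $\sqrt{1-R^2(A)}$ is the largest Hellinger affinity compatible with the means and variances of $Z_\nu^\top AZ_\nu$ (Nishiyama, 2020). This explains the form of the bound.

**Corollary 1.** *Let $\pi$ be uniform.*

*(a) If $m\Delta_{(s)}^2\ge(2eC_1)^2K^4\{\log(p^2/s)+q_0\}$ for some $s$, then $J\ge\Delta_{(s)}^2/(16K^4)$.*

*(b) Let $\kappa>0$, and suppose that $\mathcal P=\{(a,b):|\Delta_{ab}|\ge\kappa\}$ is nonempty. Let $R_*^2$ be the supremum of $R^2(A)$ over all $A$ that vanish off $\mathcal P$ and satisfy $A_{ab}\Delta_{ab}\ge0$. If*
$$\vartheta:=eC_1K^2\kappa^{-1}\sqrt{\max(q_0,\lceil2\log p\rceil)/m}<1,$$
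*then $J\ge(1-\vartheta)^2R_*^2$. In particular, if $\alpha\to0$ and $\vartheta\to0$, then $|\hat k-k_0|=O_P(R_*^{-2})$, and $\mathbb P(\hat k=k_0)\to1$ whenever $R_*^2\to1$.*

*(c) In (b), suppose also that $\mathrm{Var}(Z_\nu^\top AZ_\nu)\le\Gamma\|A\|_F^2$ for all symmetric $A$ and $\nu=1,2$. Let $\Delta_{\mathcal P}$ be the restriction of $\Delta$ to $\mathcal P$. Then $R_*^2\ge\|\Delta_{\mathcal P}\|_F^2/(\|\Delta_{\mathcal P}\|_F^2+4\Gamma)$.*

**Remark 1.** The assumptions of XSCY give $m\asymp n$ and $\Delta_{\mathcal P}=\Delta$ with $\kappa\asymp\log(np)/\sqrt n$. Take $\alpha=1/\log n$. Then $\vartheta\to0$ even with $K^4=\log\log n$, so no moment bound needs to be known in their setting. Every vector $\boldsymbol\delta$ allowed in their Theorem 1 is one of the competitors defining $R_*^2$. For Gaussian data, part (c) holds with $\Gamma=2\max_\nu\|\Sigma_\nu\|_{\rm op}^2$.

**Remark 2.** Weights proportional to $\Delta$ can be far from optimal. Take Gaussian data with $p=2r$, $\Sigma_2=\mathrm{diag}(\mathbf 1_r\mathbf 1_r^\top,I_r)$ and $\Sigma_1=(1+\kappa)\Sigma_2$, where $0<\kappa\le1$. Then $R^2(\Delta)\le\kappa^2/2$, whereas $A=\mathrm{diag}(0,I_r)$ gives $R^2(A)\ge r\kappa^2/(r\kappa^2+20)$. If $\alpha\to0$, $\vartheta\to0$ and $p\kappa^2\to\infty$, then $\hat k$ is exact with probability tending to one, even when $\kappa\to0$.

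Corollary 1(a) has the right order but a large constant. Screening gives the exact constant.

**Theorem 2 (sharp boundary).** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose that $n\to\infty$, $\log p=o(n)$, and, for some $s=s_n\in\{1,\dots,p^2\}$,*
$$n_0\Delta_{(s)}^2\ge K^4\{(2+\varepsilon)\log(p^2/s)+C_\varepsilon\log\log n\}. \tag{3.2}$$
*Then $|\tilde k-k_0|=O_P(K^4/\Delta_{(s)}^2)=o_P(m)$. In particular, $\tilde k/k_0\to1$ in probability.*

The estimator does not use $s$, and (3.2) places no condition on the smaller entries of $\Delta$. The next theorem shows that the constant 2 and the rates cannot be improved.

**Theorem 3 (lower bounds).** *(a) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $\mathcal C(k)$ be the set of models with $k_0=k$ in which every coordinate takes the values $\pm K$, $\mu=0$, and*
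$$n_0\Delta_{(s)}^2\ge(2-\varepsilon)K^4\log(p^2/s)\quad\text{for all }s\le c_\varepsilon p^2.$$
*Suppose that $c_\varepsilon p^2\ge1$, and that $k<k'$ are two locations at which $\log p\le c_\varepsilon n_0$. Then every estimator $\check k$ satisfies*
$$\sup_{\mathcal C(k)\cup\mathcal C(k')}\mathbb P\{|\check k-k_0|\ge(k'-k)/2\}\ge1/4.$$

*(b) Let $1\le k<k+2h<n$. Even when both distributions are known, every estimator satisfies*
$$\max_{k_0\in\{k,k+2h\}}\mathbb P\{|\check k-k_0|\ge h\}\ge L/4$$
*in each of the following cases.*

*(i) For each $\kappa\in(0,1)$, a suitable model with $K=1$, $\Delta=\kappa\mathbf 1_p\mathbf 1_p^\top$ and $\sup_AR^2(A)=\kappa^2$. Here $L=(1-\kappa^2)^{2h}$.*

*(ii) Every Gaussian model in which the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\Lambda,\Lambda]$. Here $L=\exp(-h\Lambda^4\|\Delta\|_F^2/4)$.*

Taking $k=\lfloor n/3\rfloor$ and $k'=\lfloor2n/3\rfloor$ in (a) rules out consistency, even for bounded data with the change far from the endpoints. Part (b)(i) shows that the rates $\Delta_{(s)}^{-2}$ and $R_*^{-2}$ cannot be improved in general. Part (b)(ii) shows that the Frobenius rate, and the condition $\|\Delta\|_F\to\infty$ for exact recovery, are optimal for each such Gaussian pair.

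## 4. Conclusions

Under a fourth moment bound and arbitrary dependence between coordinates, we have found the signal boundary for locating a covariance change and constructed weights that satisfy an oracle inequality.

The sharp constant and the oracle inequality are proved for two different, closely related estimators. We have not determined the best coefficient of $\log\log n$ in (3.2). The boundary is a worst case over dependence structures, and weaker signals may be usable when the dependence is restricted. The constants $C_0$ and $C_1$ were chosen for the proofs and would need calibration in practice. We report no numerical study.

## Supplementary Materials

By scaling, we take $K=1$ throughout. Then $\mathbb E(Z_{\nu,a}Z_{\nu,b})^2\le1$ and $|\Delta_{ab}|\le2$.

### S1. Proof of Proposition 1

We use two standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_i$ be independent random signs and let $q\ge1$. For independent $X_i$, symmetrization gives
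$$\mathbb E\sup_G\Big|\sum\{G(X_i)-\mathbb EG(X_i)\}\Big|^q\le2^q\,\mathbb E\sup_G\Big|\sum\zeta_iG(X_i)\Big|^q.$$
For a bounded set $T\subset\mathbb R^\ell$ and a 1-Lipschitz function $\chi$ with $\chi(0)=0$, contraction gives
$$\mathbb E\sup_{t\in T}\Big|\sum\zeta_i\chi(t_i)\Big|^q\le2^q\,\mathbb E\sup_{t\in T}\Big|\sum\zeta_it_i\Big|^q.$$

Write $\ell=2^j$. In Steps 1 and 2, fix $q\in[q_0,\ell/4]$, so that $q\ge2$ and $\lambda\le1/2$.

**Step 1: centering and clipping.** Put $\omega=\hat\mu-\mu$. Each block mean has variance at most $8\lambda^2$ in each coordinate. If $|\omega_a|>u$, then at least $2q$ block means deviate by more than $u$. Hence
$$\mathbb P(|\omega_a|>u)\le2^{4q}(8\lambda^2/u^2)^{2q}=(\sqrt{32}\,\lambda/u)^{4q}.$$
Integration gives $\mathbb E|\omega_a|^{2q}\le2(\sqrt{32}\lambda)^{2q}\le(7\lambda)^{2q}$.

Let $D_{ab}=|\omega_a|+|\omega_b|+|\omega_a\omega_b|$. Since $14\lambda+49\lambda^2\le39\lambda$, we obtain
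$$\mathbb ED_{ab}^q\le(39\lambda)^q,\qquad\mathbb P(|D|_q>39e\lambda)\le e^{-q}. \tag{S.1}$$

Condition on $\hat\mu$, and let $Z$ be an independent copy of $Z_1$ or $Z_2$. The $L^2$ distance between $(Z_a-\omega_a)(Z_b-\omega_b)$ and $Z_aZ_b$ is at most $D_{ab}$. Clipping is 1-Lipschitz and moves a number $u$ by at most $\lambda u^2$. Therefore
$$\mathbb EY_{ab}(\mu+Z)^2\le(1+D_{ab})^2,\qquad\mathbb E|Y_{ab}(\mu+Z)-Z_aZ_b|\le\lambda+D_{ab}. \tag{S.2}$$

**Step 2: uniform deviations.** Consider either sample in (2.2). It is independent of $\hat\mu$ and, since $2\ell\le m$, identically distributed. Put
$$\xi=\ell^{-1}\sum\zeta_iY(X_i),\qquad\bar\zeta=\ell^{-1}\sum\zeta_i,\qquad t=\lambda/(1+D_{ab}).$$
We have $|tY_{ab}|\le1$, and $\cosh u\le1+u^2$ for $|u|\le1$. So (S.2) gives
$$\mathbb E\big(e^{|t\ell\xi_{ab}|}\mid\hat\mu\big)\le2(1+\lambda^2)^\ell\le2e^q.$$
Using $|u|^q\le(q/e)^qe^{|u|}$ and $q/\ell=\lambda^2$, we find
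$$\mathbb E(|\xi_{ab}|^q\mid\hat\mu)\le2\lambda^q(1+D_{ab})^q.$$
In the same way $\mathbb E|\bar\zeta|^q\le2\lambda^q$. By (S.1), $\mathbb E(1+D_{ab})^q\le21^q$, and so
$$\mathbb E\max(|\xi|_q,|\bar\zeta|)^q\le4(21\lambda)^q\le(42\lambda)^q.$$

Let $W_r$ be the supremum over $\|f\|\le r$ of the absolute difference between the empirical loss on this sample and its conditional mean given $\hat\mu$. Apply symmetrization, then contraction with $\chi(u)=\{\phi(\pm u)-1\}/2$, and then Hölder's inequality. This yields
$$\mathbb EW_r^q\le(8r\cdot42\lambda)^q.$$
By Markov's inequality, $\mathbb P(W_r>914r\lambda)\le e^{-q}$.

Use the $j$ radii $r=2^i\lambda$, $0\le i<j$. The largest is at least $1/\lambda$. Thus, outside an event of probability $2je^{-q}$, both empirical losses are within
$$1828\,\lambda(\|f\|+\lambda) \tag{S.3}$$
of their means, simultaneously for all $\|f\|\le1/\lambda$.

Let $\mathcal E_\ell$ be the event that (S.3) and $|D|_q\le39e\lambda$ hold for every $q\in[q_0,\ell/4]$. Then
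$$\mathbb P(\mathcal E_\ell^c)\le(2j+1)\sum_{q\ge q_0}e^{-q}\le5je^{-q_0}.$$
On $\mathcal E_\ell$, the penalty in (2.2) exceeds (S.3) by at least $\lambda^2\ge q_0/\ell$. This proves (a).

**Step 3: a comparison score.** Assume $\ell>m/8$. Take any $(A,q)$ with a positive numerator in (3.1), normalized so that $|A|_q^*=1$. Write
$$\theta_\nu=\langle A,\Sigma_\nu\rangle,\qquad\delta=\theta_1-\theta_2,\qquad v_\nu=\mathrm{Var}(Z_\nu^\top AZ_\nu),\qquad\sigma^2=V(A)/4.$$
Then $|\theta_\nu|\le1$ and $\delta/2\le\sigma\le1$. Also $C_1\sqrt{q/m}<\delta\le2$, so
$$q\le m/32<\ell/4. \tag{S.4}$$
Thus this $q$ is available in (2.2).

Put $\eta=7C_0\lambda$ and $d=\delta/2-\eta$. Since $\lambda\le\sqrt{8q/m}$, our choice of $C_1$ gives $2(\eta+\lambda)\le C_1\sqrt{q/m}$. Hence $\lambda\le d<\sigma$. Define
$$t=\frac d{\sigma\sqrt{\sigma^2-d^2}},\qquad\rho=\sqrt{1+t^2\sigma^2}-\frac{t\delta}2>0.$$
Direct substitution gives
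$$\rho+t\eta=\sqrt{1-d^2/\sigma^2}. \tag{S.5}$$
It follows that $\rho<1$ and $t\eta<1$. Moreover $t\ge d/\sigma^2\ge\lambda$.

Let $w_\nu=(1+t^2v_\nu-\rho^2)/(2\rho)>0$. The definition of $\rho$ implies $\rho^2+t\delta\rho=1+t^2(v_1+v_2)/2$, so $w_1+w_2=t\delta$. Set
$$\beta=w_1-t\theta_1,\qquad f^\circ(z)=t\,z^\top Az+\beta.$$
Then $\mathbb Ef^\circ(Z_1)=w_1$ and $\mathbb Ef^\circ(Z_2)=-w_2$. By Jensen's inequality,
$$\mathbb E\phi(f^\circ(Z_1))\le\sqrt{1+w_1^2+t^2v_1}-w_1=\rho,$$
and likewise $\mathbb E\phi(-f^\circ(Z_2))\le\rho$. Since $\beta$ lies between $-t\theta_1$ and $-t\theta_2$, we have $|\beta|\le t$.

**Step 4: comparison.** Let $f=t\langle A,Y\rangle+\beta$. It is feasible in (2.2), because $\|f\|\le2t\le1/\lambda$. On $\mathcal E_\ell$, (S.2) and Hölder's inequality give
$$\mathcal R(f)\le\rho+2t(\lambda+|D|_q)\le\rho+216t\lambda.$$
Using (S.3) and $t\ge\lambda$, we obtain
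$$\hat\rho_\ell\le\rho+216t\lambda+2C_0\lambda(2t+\lambda)\le\rho+t\eta.$$
By (S.5),
$$\hat\rho_\ell^2\le1-\frac{(\delta-2\eta)^2}{V(A)}\le1-\frac{(\delta-C_1\sqrt{q/m})^2}{V(A)}.$$
The event $\mathcal E_\ell$ does not depend on $(A,q)$, so taking the supremum proves (b). ∎

### S2. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We may assume $J>0$. Let $\ell$ be a scale with $2\ell\le m$, and condition on the observations used to fit $\hat f_\ell$. The summands of $S_\ell$ are then independent.

Suppose $\mathcal R(\hat f_\ell)\le\rho\le1$. Since $e^{\pm\operatorname{arsinh}u}=\phi(\mp u)$, each of the processes
$$u\mapsto\exp\{S_\ell(k_0+u)-S_\ell(k_0)\},\qquad u\mapsto\exp\{S_\ell(k_0-u)-S_\ell(k_0)\}$$
is a nonnegative supermartingale, with mean at most $\rho^h$ at time $h$. If $|\hat k_\ell-k_0|\ge h$, one of them is at least 1 at some time $u\ge h$. The maximal inequality for nonnegative supermartingales gives the conditional bound
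$$\mathbb P(|\hat k_\ell-k_0|\ge h)\le2\rho^h. \tag{S.6}$$
On $\mathcal E_\ell\cap\{\hat\rho_\ell\le1\}$, Proposition 1(a) and (S.6) bound the conditional probability of $|\hat k_\ell-k_0|\ge\ell$ by $2(1-q_0/\ell)^\ell\le2e^{-q_0}$.

Let $\mathcal G$ be the event that, at every scale with $2\ell\le m$, the event $\mathcal E_\ell$ holds and $\hat\rho_\ell\le1$ implies $|\hat k_\ell-k_0|<\ell$. Then
$$\mathbb P(\mathcal G^c)\le\sum_{j\le\log_2n-2}7je^{-q_0}\le3.5(\log_2n)^2e^{-q_0}\le\alpha.$$

Let $\ell^*$ be the power of two with $2\ell^*\le m<4\ell^*$. By (S.4), both $\ell^*$ and $\ell^*/2$ are scales, and both exceed $m/8$.

On $\mathcal G$, Proposition 1(b) gives $\hat\rho_{\ell^*}\le1$. Hence $\min(\hat k_{\ell^*},n-\hat k_{\ell^*})<m+\ell^*<5\ell^*$, so (2.1) holds at $\ell^*$. If (2.1) holds at a scale $\ell\le\ell^*$, then $m<6\ell$, and so $\ell>\ell^*/3$. Thus $\hat\ell\in\{\ell^*/2,\ell^*\}$ on $\mathcal G$.

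For each of these two deterministic scales, Proposition 1 and (S.6) give
$$\mathbb P(\mathcal E_\ell\cap\{|\hat k_\ell-k_0|\ge h\})\le2(1-J)^{h/2}.$$
A union bound completes the proof. ∎

**Proof of Corollary 1.** (a) Let $A_{ab}=\mathrm{sgn}(\Delta_{ab})/s$ on $s$ positions with the largest changes, and let $A$ vanish elsewhere. Take $q=\max\{q_0,\lceil\log(p^2/s)\rceil\}$. Then $\langle A,\Delta\rangle\ge\Delta_{(s)}$, $V(A)\le4$ and $|A|_q^*=(p^2/s)^{1/q}\le e$. The subtracted term in (3.1) is at most $\Delta_{(s)}/2$.

(b) Take $q=\max(q_0,\lceil2\log p\rceil)$. Each competitor satisfies $|A|_q^*\le e\|A\|_1\le e\langle A,\Delta\rangle/\kappa$, which gives the bound on $J$. The asymptotic statements follow from Theorem 1.

(c) Take $A=\Delta_{\mathcal P}$. ∎

### S3. Proof of Theorem 2

We first record the properties of $\psi$. The derivative of $\psi(u)-u+u^2/6$ equals $u^3/\{9(1+u+u^2/3)\}$, which has the sign of $u$. With $w=1+2u/3$, we also have $\psi'(u)=4w/(1+3w^2)$, so $|\psi'|\le2/\sqrt3$. Consequently
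$$e^{\psi(u)}=1+u+u^2/3,\qquad\psi(u)\ge u-u^2/6,\qquad\psi(u)^2\le4u^2/3. \tag{S.7}$$

Condition (3.2) and $\Delta_{(s)}\le2$ imply $m\to\infty$. All statements below are for large $n$.

**Step 1: moments of the statistic.** In fold 1, a coordinate of a block mean deviates by more than $\gamma/5$ with probability at most $1/16$. With $B\asymp n$ blocks,
$$\mathbb P\Big(\max_a|\tilde\mu_a-\mu_a|>\gamma/5\Big)\le p\,2^B16^{-B/2}=p\,2^{-B}\to0.$$
Condition on a value of $\tilde\mu$ outside this event. Then $\mathbb E(Y'_{i,ab})^2\le(1+\gamma/5)^4\le1+\gamma$. The mean $\mathbb EY'_{i,ab}$ equals the relevant $\Sigma_{\nu,ab}$ plus a term that does not depend on $i$.

Let $k_1$ be the number of pre-change observations in fold 2, and let $n_1=k_1(N-k_1)/N$. We have $k_1\ge(1-3\gamma)k_0$ and $N-k_1\ge(1-3\gamma)(n-k_0)$. Hence $n_1\ge(1-3\gamma)n_0$.

The contrast satisfies $\sum_ic_i(k)=0$ and $\sum_ic_i(k)^2=1$. Summing it over $i\le k_1$ gives
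$$z_{ab}(k):=\sum_ic_i(k)\mathbb EY'_{i,ab}=\sqrt{n_1}\,e^{-|g(k)-g(k_1)|/2}\Delta_{ab}. \tag{S.8}$$
By (S.7) and independence, for every triple,
$$\begin{aligned}
\log\mathbb Ee^{U_{ab}}&\le\varsigma\sqrt x\,z_{ab}(k)+(1+\gamma)x/3,\\
\mathbb EU_{ab}&\ge\varsigma\sqrt x\,z_{ab}(k)-(1+\gamma)x/6,\\
\mathrm{Var}(U_{ab})&\le2x.
\end{aligned} \tag{S.9}$$

**Step 2: accepted sets contain few weak positions.** Call a position *weak* for a triple if $|z_{ab}(k)|\le\gamma\sqrt x$. By the first line of (S.9), a weak position is selected with probability at most $e^{-(1/2-3\gamma)x}$.

By Markov's inequality, the number of selected weak positions reaches $\frac12p^2e^{-(1/2-4\gamma)x}$ with probability at most $2e^{-\gamma x}$. This uses no independence between positions.

The grid satisfies $|\mathcal K|\le2+2\gamma^{-1}\log n$, and $x\ge2\gamma^{-1}\log\log n$. So these probabilities sum to $O(1/\log n)$ over all triples. With probability tending to one, every accepted set therefore has at most half of its positions weak.

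**Step 3: a triple with large $x$ is accepted.** Choose $k\in\mathcal K$ with $|g(k)-g(k_1)|\le\gamma$, and put
$$x^*=\lfloor e^{-\gamma}n_1\Delta_{(s)}^2\rfloor\ge(1-4\gamma)n_0\Delta_{(s)}^2-1.$$
We have $x^*\le n$, and $x^*\ge2\gamma^{-1}\log\log n$ if $C_\varepsilon$ is large.

At least $s/2$ of the $s$ largest entries of $\Delta$ have a common sign $\varsigma$. By (S.8), they satisfy $\varsigma z_{ab}(k)\ge\sqrt{x^*}$. For the triple $(k,\varsigma,x^*)$, (S.9) shows that each has $\mathbb EU_{ab}\ge(5/6-\gamma/6)x^*$. By Chebyshev's inequality, each is missed with probability at most $3/(\gamma^2x^*)$.

Markov's inequality now shows that at least $s/4$ positions are selected, with probability at least $1-6/(\gamma^2x^*)\to1$. Since $\gamma=\varepsilon/36$,
$$(1/2-4\gamma)(1-4\gamma)\ge(1-\varepsilon/3)/2\ge1/(2+\varepsilon).$$
Thus (3.2) gives $(1/2-4\gamma)x^*\ge\log(4p^2/s)$, and the triple is accepted.

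**Step 4: localization.** With probability tending to one, the triple defining $\hat{\mathcal S}$ has $x\ge x^*\ge n_1\Delta_{(s)}^2/4$. By Step 2 and (S.8), at least half of the positions in $\hat{\mathcal S}$ then satisfy
$$|\Delta_{ab}|\ge\gamma\sqrt{x^*/n_1}\ge\gamma\Delta_{(s)}/2.$$

Condition on folds 1 and 2, and put $A_{ab}=\pi_{ab}\,\mathrm{sgn}(\Delta_{ab})$. Then
$$|A|_q^*\le1,\qquad V(A)\le4,\qquad\langle A,\Delta\rangle\ge\gamma\Delta_{(s)}/4.$$
Fold 0 is independent of $\pi$. Its change point is $\lfloor k_0/M\rfloor$, its shorter segment has length $m'\ge m/(2M)$, and its value of $q_0$ is $O(\log\log n)$. For large $C_\varepsilon$, (3.2) gives $C_1\sqrt{q_0/m'}\le\gamma\Delta_{(s)}/8$. Hence $J\ge\gamma^2\Delta_{(s)}^2/256$ on fold 0.

By Theorem 1, for all integers $h\ge1$,
$$\mathbb P\{|\tilde k-k_0|\ge Mh\}\le o(1)+4\exp(-h\gamma^2\Delta_{(s)}^2/512),$$
where the $o(1)$ term does not depend on $h$. Since $\Delta_{(s)}\le2$, the error is $O_P(\Delta_{(s)}^{-2})$. Finally, (3.2) gives $\Delta_{(s)}^{-2}\le m/(C_\varepsilon\log\log n)=o(m)$. ∎

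### S4. Proof of Theorem 3

**Part (a).** We hide one correlated pair of blocks at each of a sequence of sparsity levels, and then use the truncated second moment method.

*Construction.* In this proof put $\gamma=\varepsilon/10$ and $x_j=x_1(1+\gamma)^{j-1}$. Choose $x_1\ge1$ so large that
$$\sum_{j\ge1}\Big\{\frac8{\gamma^2x_j}+4e^{-\gamma x_j/2}\Big\}\le\frac12. \tag{S.10}$$
Let $c_\varepsilon=\min(e^{-x_2},\gamma^2/4)$.

For each $j$ with $x_{j+1}\le2\log p$, reserve a group of coordinates consisting of $L_j=\lceil e^{x_j/2}\rceil$ blocks, each of size $b_j=\lceil pe^{-x_{j+1}/2}\rceil$. Group $j$ uses at most $4pe^{-\gamma x_j/2}$ coordinates. By (S.10), the groups can be taken disjoint.

At each time, all coordinates in a block equal one random sign. The unused coordinates are independent uniform signs. Under the reference law $P_0$, all block signs are independent and uniform.

Fix the change point $k$, and define $d_j>0$ by $n_0d_j^2=2(1-3\gamma)x_j$. Then $d_j^2\le4\log p/n_0\le\gamma^2$. In each group, independently, choose a pair of blocks $\{u,v\}$ uniformly at random. At time $i$, give the signs $\xi_i$ of this group the density $1+\theta_i\xi_{iu}\xi_{iv}$ with respect to the uniform law, where
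$$\theta_i=d_j(n-k)/n\quad(i\le k),\qquad\theta_i=-d_jk/n\quad(i>k).$$
Every coordinate remains a uniform sign, and $\sum_i\theta_i^2=n_0d_j^2$. Group $j$ contributes $2b_j^2\ge p^2e^{-x_{j+1}}$ entries of $\Delta$ equal to $d_j$.

*The models belong to $\mathcal C(k)$.* For $s\le c_\varepsilon p^2$, put $y=\log(p^2/s)\in[x_2,2\log p]$. Choose $j$ with $x_{j+1}\le y<x_{j+2}$. Group $j$ exists and contributes at least $s$ entries. Hence
$$n_0\Delta_{(s)}^2\ge2(1-3\gamma)(1+\gamma)^{-2}y\ge(2-\varepsilon)y.$$

*The mixture is close to $P_0$.* Fix a group $j$. The likelihood ratio of the pair $\{u,v\}$ is
$$\mathcal L_{uv}=\prod_i(1+\theta_i\xi_{iu}\xi_{iv}).$$
Under $P_0$ these variables are pairwise independent, because products of signs over distinct pairs are pairwise independent. There are $N_j\ge e^{x_j}/4$ pairs.

Under the alternative $\{u,v\}$, the $i$th term of $\log\mathcal L_{uv}$ has mean
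$$\sum_{r\ge1}\frac{\theta_i^{2r}}{2r(2r-1)}\le\frac{(1+\gamma)\theta_i^2}2$$
and variance $(1-\theta_i^2)\operatorname{artanh}^2\theta_i\le2\theta_i^2$. So $\log\mathcal L_{uv}$ has mean at most $(1-2\gamma)x_j$ and variance at most $4x_j$. With $T=e^{(1-\gamma)x_j}$, Chebyshev's inequality gives
$$\mathbb E_0[\mathcal L_{uv}\mathbb I(\mathcal L_{uv}>T)]\le4/(\gamma^2x_j).$$
The truncated variables $\mathcal L_{uv}\mathbb I(\mathcal L_{uv}\le T)$ are pairwise independent and have second moments at most $T$. The average $\bar{\mathcal L}$ over all pairs therefore satisfies
$$\mathbb E_0|\bar{\mathcal L}-1|\le\frac8{\gamma^2x_j}+\sqrt{T/N_j}\le\frac8{\gamma^2x_j}+2e^{-\gamma x_j/2}.$$

The groups are independent under the mixture $\bar P_k$, and total variation is subadditive over products. By (S.10), $\bar P_k$ is within total variation distance $1/4$ of $P_0$. The same holds for $\bar P_{k'}$, with the same $P_0$.

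The events $\{|\check k-k|<(k'-k)/2\}$ and $\{|\check k-k'|<(k'-k)/2\}$ are disjoint. One of them has $P_0$-probability at most $1/2$, and hence probability at most $3/4$ under the corresponding mixture. This proves (a).

**Part (b).** Let $\varrho$ be the Hellinger affinity between the laws of $Z_1$ and $Z_2$. The two models differ in $2h$ observations, so their affinity is $\varrho^{2h}$. Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ shows that the larger error probability is at least $\varrho^{4h}/4$.

For (i), take $Z_\nu=\xi_\nu\mathbf 1_p$, where $\xi_\nu$ is symmetric on $\{-1,0,1\}$ with $\mathbb P(\xi_1\ne0)=(1+\kappa)/2$ and $\mathbb P(\xi_2\ne0)=(1-\kappa)/2$. Then $\varrho^2=1-\kappa^2$. Every quadratic form is a multiple of $\xi_\nu^2$, so $\sup_AR^2(A)=\kappa^2$.

For (ii), let $\tau_1,\dots,\tau_p$ be the eigenvalues of $(\Sigma_1+\Sigma_2)^{-1/2}\Delta(\Sigma_1+\Sigma_2)^{-1/2}$. Simultaneous diagonalization gives $\varrho^4=\prod_a(1-\tau_a^2)$. The eigenvalue bounds imply $1-\tau_a^2\ge\Lambda^{-2}$ and $\sum_a\tau_a^2\le\Lambda^2\|\Delta\|_F^2/4$. Since $-\log(1-t)\le t/(1-t)$, we obtain $\varrho^4\ge\exp(-\Lambda^4\|\Delta\|_F^2/4)$. ∎

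## References

Aston, J. A. D. and C. Kirch (2018). High dimensional efficiency with applications to change point tests. *Electronic Journal of Statistics 12*, 1901–1947.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society Series B 57*, 289–300.

Cai, T., W. Liu, and Y. Xia (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association 108*, 265–277.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 48*, 1148–1185.

Cui, J., G. Pan, G. Wang, and C. Zou (2025). Simultaneous detection and localization of mean and covariance changes in high dimensions. arXiv:2508.19523.

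Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability 14*, 752–779.

Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*, 444–454.

Kanrar, R., F. Jiang, and Z. Cai (2025). Model-free change-point detection using AUC of a classifier. arXiv:2404.06995.

Kaul, A., H. Zhang, K. Tsampourakis, and G. Michailidis (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research 24*(168), 1–68.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Liu, B. and Y. Liu (2026). A general U-statistic framework for high-dimensional multiple change-point analysis. arXiv:2607.11256.

Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. *The Annals of Statistics 49*, 1081–1112.

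Luo, X., C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang (2026). Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Nock, R. and F. Nielsen (2008). On the efficient minimization of classification calibrated surrogates. *Advances in Neural Information Processing Systems 21*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*, 100–115.

Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*, 554–575.

Wang, T. and R. J. Samworth (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society Series B 80*, 57–83.

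Xu, C., L. Shu, Y. Chen, and Q. Yang (to appear). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*. DOI: 10.5705/ss.202025.0327.
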